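# Learning Latent MDPs without a Known Separating Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

In a latent Markov decision process (LMDP), each episode is played in one of $L$ unknown MDPs, whose index is hidden. Existing polynomial sample bounds for short episodes assume that the learner already knows how to expose this index. We show that such knowledge is unnecessary. Suppose only that, from each state, each pair of MDPs can be told apart by *some* $B$-step policy, which is unknown and may depend on the state and the pair. Then polynomially many episodes suffice to learn the law of the trajectory under every policy, except for its last $\mathrm{poly}(L,B,\log(SAH/\varepsilon))$ steps. As a consequence, separation under an optimal policy alone suffices to learn a near-optimal policy once the horizon is polynomial in $L$. For tabular models with such a horizon, this removes the additional assumptions of Chen, Daskalakis, Golowich and Rakhlin (2024). We also prove that a horizon of $L^{\Omega(1)}$ is necessary. The horizon threshold, which is logarithmic in $L$ under strong separation, is therefore $L^{\Theta(1)}$ when the separating policy must be discovered.

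## 1 Introduction

An agent in reinforcement learning often faces a quantity that matters throughout an interaction but is never observed, such as the type of a user or the condition of a patient. The *latent MDP* is the basic model of this situation. Before each episode, nature draws one of $L$ MDPs, called the *context*. The agent sees states and actions for $H$ steps, but does not see the context. Without further assumptions, learning a good policy takes a number of episodes exponential in $L$ (Kwon et al., 2021).

The usual remedy is to assume that the contexts behave differently. Chen et al. (2024) analyzed *strong separation*, under which any two contexts differ by $\delta$ at every state-action pair. They showed that polynomial sample complexity begins at a horizon of about $\delta^{-2}\log L$. Their upper bound extends to LMDPs whose contexts are separated under every policy.

In these settings, information about the context arrives whatever the agent does. A more typical situation is that most actions reveal nothing, and the agent must find out which experiments are informative. Chen et al. took a step in this direction by considering separation under an optimal policy. Their theorem, however, also assumes that a separating policy is given to the learner, and that under this policy mixtures of contexts are quantitatively far from every single MDP (their Assumption 4.7). This leaves the following question.

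> *Is it enough that informative experiments exist, or must the learner be told what they are?*

There is reason to expect the latter. An informative experiment may be a long adaptive policy. It may itself be hidden behind a combination lock of the kind that makes general LMDPs hard. Moreover, an episode with $H\ll SA$ need not visit any state twice, so the learner cannot repeat a measurement on the same context.

**Our Contributions.** We show that existence is enough, and we determine the horizon that this requires up to a polynomial. Call an LMDP *$B$-distinguishable* if, from each state, each pair of contexts can be told apart by some $B$-step policy. Even an agent that knows the model needs this condition in order to identify the context from an arbitrary state and prior.

Our main results are for $B$-distinguishable LMDPs, and use a number of episodes polynomial in all parameters, including $L$ and $B$.

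- The learner can discover a policy that identifies the context in $\mathrm{poly}(L,B,\log(SA/\varepsilon))$ steps (Theorem 4.1).
- It can learn the law of all but the last $\mathrm{poly}(L,B,\log(SAH/\varepsilon))$ steps, simultaneously for all history-dependent policies (Theorem 4.2).
- If the LMDP is separated under an optimal policy, it can learn an $\varepsilon$-optimal policy for arbitrary rewards, with no assumption other than a long enough horizon (Corollary 4.5).

Conversely, under separation by an optimal policy, any sample bound of degree $\mathsf d$ fails at some horizons $H\ge L^{1/(8\mathsf d)}$ (Corollary 3.2). Having to discover the separating policy thus raises the horizon threshold exponentially.

Our results concern sample complexity in finite state spaces. The algorithms are not computationally efficient, and we have not optimized the exponents.

### 1.1 Related works

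**Learning in latent MDPs.** The closest work is Chen et al. (2024), discussed above. Their guarantees need shorter horizons than ours and allow function approximation, but all of them use a known separating policy. Kwon et al. (2024) treat general LMDPs with a sample bound whose exponent grows with $L$.

Brunskill and Li (2013) assume bounded diameter and a gap $\delta$ at some state-action pair for each pair of contexts. They find these pairs by exploring the whole MDP within an episode, which requires $H\gtrsim DSA/\delta^2$ at diameter $D$. Such LMDPs are distinguishable (Proposition 2.3). Hallak et al. (2015) and Kausik et al. (2023) also cluster long trajectories. Mutti and Tamar (2024) study identification when the MDPs are known.

**Learning in partially observable environments.** Revealing POMDPs and related models can be learned when a set of informative tests is given (Liu et al., 2022; Chen et al., 2022). For $B$-step revealing POMDPs, the sample complexity must in general grow like $A^{B}$ (Chen et al., 2023). Our results avoid this factor by using the fact that the context does not change. The question of discovering one's own identifying experiments goes back to automata learning (Rivest and Schapire, 1993).

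**Techniques.** Designing experiments against an online estimate, and analyzing them by minimax duality, follows Foster et al. (2021). Experiments spliced from pieces of different policies were used for LMDPs by Kwon et al. (2024). The channel capacity from actions to a later state is the *empowerment* of Klyubin et al. (2005); we use it as a substitute for resets. The passage from Theorem 4.1 to Theorem 4.2 adapts the operator and elliptical potential arguments of Liu et al. (2022) and Chen et al. (2022). The lower bound uses the polynomial construction of limited independence (Joffe, 1974).

## 2 Preliminaries

**Latent Markov Decision Process.** An LMDP $M$ has $S$ states, $A$ actions and at most $L$ contexts, each of positive probability. We take $S,A,L\ge2$. Context $m$ has transition kernel $\mathbb T_m$. An episode draws the hidden context $m^\star$ and the state $s_0$ from a fixed joint law. It then draws $s_{h+1}\sim\mathbb T_{m^\star}(\cdot|s_h,a_h)$ for $0\le h<H$. Time-dependent kernels are covered by adding the clock to the state.

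The rewards $R_h(s,a)\ge0$ are known, and $\sum_h\max_{s,a}R_h(s,a)\le1$. Random rewards can be recorded in the state.

**Policies.** Policies may be randomized and may depend on the history $\tau_h=(s_0,a_0,\dots,s_h)$. We write $P_M^\pi$ and $P_m^\pi$ for the law of the trajectory in $M$ and in context $m$. The value of $\pi$ is $V(\pi)$, and $V_\star=\max_\pi V(\pi)$. The *decoding error* is
$$\mathrm{err}_h(\pi)=\mathbb E^\pi\big[1-\max_m\mathbb P(m^\star=m\mid\tau_h)\big].$$

**Miscellaneous notations.** We write $\mathrm{TV}$ for total variation distance, $\mathrm{BC}(p,q)=\sum_x\sqrt{p(x)q(x)}$, and $\mathrm{poly}$ for an absolute polynomial. A *process* $Q$ is any specification of the law of $s_0$ and of each $s_{h+1}$ given $(\tau_h,a_h)$. Its trajectory law factors as $Q^\pi(\tau)=\pi(\tau)Q(\tau)$, where $\pi(\tau)$ is the product of the action probabilities. Hence $\mathrm{TV}(P^\pi,Q^\pi)$ and $\mathrm{BC}(P^\pi,Q^\pi)$ are *linear* under mixing of policies.

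### 2.1 Separation and distinguishability

The first definition is that of Chen et al. (2024), except that we count transitions instead of states.

**Definition 2.1 (Separation under a policy).** Let $\varpi$ be nondecreasing. An LMDP is *$\varpi$-separated under $\pi$* if, for all $s$, $h$ and $m\ne m'$, the laws of $h$ steps of $\pi$ from $s$ satisfy
$$\mathrm{BC}\big(P_m^\pi(\cdot|s),P_{m'}^\pi(\cdot|s)\big)\le e^{-\varpi(h)}.$$
We put $\varpi^{-1}(x)=\min\{h:\varpi(h)\ge x\}$.

**Definition 2.2 (Distinguishability).** An LMDP is *$B$-distinguishable* if for all $s$ and $m\ne m'$ there is a $B$-step policy $\psi$ with
$$\mathrm{TV}\big(P_m^\psi(\cdot|s),P_{m'}^\psi(\cdot|s)\big)\ge1/2.$$

**Proposition 2.3.** (a) An LMDP that is $\varpi$-separated under some policy is $\varpi^{-1}(1)$-distinguishable.

(b) Suppose that every context has diameter at most $D$, and that any two contexts differ by $\delta$ in total variation at some state-action pair. Then the LMDP is $8(D+1)\lceil5/\delta^2\rceil$-distinguishable.

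Part (a) includes the strongly separated and the decodable LMDPs of Chen et al. (2024).

**Learning goal.** The learner knows $S,A,H,L,B$ and the rewards, and observes only episodes. It seeks an accurate model, or a policy with $V(\hat\pi)\ge V_\star-\varepsilon$. Throughout, $\varepsilon\in(0,1/2]$.

## 3 Intractability with horizon below the threshold

Our first result shows that the logarithmic threshold does not survive when the separating policy is unknown. This is so even if that policy is optimal and separates at a constant rate in every step.

**Theorem 3.1.** Let $n\ge1$, $H\ge24n$, and let $A$ be even. There is a class of LMDPs with $A$ actions and horizon $H$ that has the following properties.

1. $L$ is a power of two, $(2H)^{2n}\le L\le H^{4n}$, and $S\le2L^{1/n}$. The rewards lie in $\{0,1/H\}$.
2. Every member is $1$-distinguishable, and is $\varpi$-separated under an optimal policy with $\varpi(h)=h\log2$.
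3. Any algorithm that finds a $1/8$-optimal policy with probability $3/4$ on every member uses at least $\frac1{16}\left(\frac{A}{2H}\right)^{n+1}-1$ episodes.

Taking $n=2\mathsf d$ and $A=L$ makes this bound at least $L^{\mathsf d+1/2}/16-1$.

**Corollary 3.2.** For every integer $\mathsf d\ge1$, there are such classes with $L$ arbitrarily large, $S,A,H\le L$ and $H\ge L^{1/(8\mathsf d)}$, for which $L^{\mathsf d}$ episodes do not suffice.

**Proof idea.** The context is a random polynomial of degree less than $2n$. At each step, one secret lever reveals information about two fresh evaluations, and the other levers return noise. An episode looks exactly like noise unless it pulls more than $n$ secret levers. Appendix C gives the proof.

## 4 Learning with horizon above the threshold

The central result is that an identifying experiment can be found from unlabeled episodes.

**Theorem 4.1.** For each $\zeta\in(0,1/2]$ there is $H_{\rm id}(\zeta)\le\mathrm{poly}(L,B,\log(SA/\zeta))$ with the following property. In any $B$-distinguishable LMDP with $H\ge H_{\rm id}(\zeta)$, an algorithm using $\mathrm{poly}(S,A,L,B,1/\zeta,1/p)$ episodes outputs, with probability at least $1-p$, a policy $\chi$ with $\mathrm{err}_{H_{\rm id}(\zeta)}(\chi)\le\zeta$.

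The proof gives $H_{\rm id}=L^{18}B^9$ up to logarithmic factors. No lower bound on the weights of the contexts is needed.

**Proof idea.** Given an estimate $Q$ of the environment, we seek one policy that, for every candidate LMDP, either refutes $Q$ or gains information about the context. Refutation may be as faint as $1/\mathrm{poly}(S,A)$, because it accumulates across episodes. Information must accumulate within one episode, so its rate may depend on $S$ and $A$ only logarithmically.

If no such policy exists, duality gives a distribution over LMDPs which, under each *fixed* policy, look alike and reveal almost nothing. We rule this out in three steps.

1. We construct a policy that forgets short deviations. It maximizes the channel capacity from its choices to a later state. These capacities sum to at most $\log S$, so most of them are small, and then *every* deviation leads to almost the same later state distribution. Many different probes can therefore be attached to one trajectory.
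2. Draw two LMDPs $M,M'$ independently. The probes that are informative in $M$ are uninformative in $M'$, so their outcomes are almost uncorrelated in $M'$. These correlations are measured by polynomially many fixed experiments, on which $M$ and $M'$ agree. The outcomes are thus almost uncorrelated in $M$ too.
3. The informative probes of $M$ now give nearly orthogonal vectors in $\mathbb R^L$, so there are at most $L$ of them. Distinguishability supplies more.

**Algorithm.** We use Theorem 4.1 to label, in hindsight, the histories reached so far. Fix an accuracy $\eta$, and put $H_0=H_{\rm id}(\eta/2)$ and $W=H-H_0$. Start from any policy $\pi^0$. In round $k=1,2,\dots$, do the following.

1. *(Roll-ins)* Let $\mu$ be the uniform mixture of $\pi^0,\dots,\pi^{k-1}$. For $0\le h\le W$, the two *roll-ins to step $h$* are $\mu$ run for $h$ steps, and the same policy with its last action replaced by a uniform one. They coincide for $h=0$.
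2. *(Discovery)* After a fair choice between these roll-ins, the rest of the episode is an LMDP with the same kernels. Apply Theorem 4.1 to it to get a test $\chi_h$ with decoding error at most $\eta/2$.
3. *(Estimation)* Estimate the law of each roll-in followed by $\chi_h$ to within $\eta$ in total variation (Lemma A.2).
4. *(Confidence set)* Let $\mathcal C_k$ consist of the $B$-distinguishable LMDPs that satisfy two conditions for every $h$. They are within $\eta$ of both estimates. Also, some decoder that reads only steps $h$ to $h+H_0$ recovers their context with error at most $\eta$ in both experiments.
5. *(Exploration)* If two members of $\mathcal C_k$ have laws of $\tau_W$ more than $\varepsilon$ apart under some policy, let $\pi^k$ be that policy. Otherwise output any member of $\mathcal C_k$.

**Guarantees.**

**Theorem 4.2.** There is $H_0\le\mathrm{poly}(L,B,\log(SAH/\varepsilon))$ such that the following holds for every $B$-distinguishable LMDP $M$ with $H\ge H_0$. With $\mathrm{poly}(S,A,L,B,H,1/\varepsilon)$ episodes and probability at least $1-\varepsilon$, the algorithm outputs a $B$-distinguishable LMDP $\hat M$ with
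$$\sup_\pi\ \mathrm{TV}\big(P_M^\pi(\tau_{H-H_0}=\cdot),\,P_{\hat M}^\pi(\tau_{H-H_0}=\cdot)\big)\le\varepsilon .$$

Planning in $\hat M$ for the first $H-H_0$ steps gives the next statement.

**Corollary 4.3.** The same episodes yield, for every reward function, a policy with
$$V_\star-V(\hat\pi)\le2\varepsilon+\sum_{h\ge H-H_0}\max_{s,a} R_h(s,a).$$
In particular, if rewards are at most $1/H$ and $H\ge H_0/\varepsilon$, then $\hat\pi$ is $3\varepsilon$-optimal.

Distinguishability alone cannot cover the final steps. To see this, place the $n$-step lock of Kwon et al. (2021) at the end of an uninformative corridor. Add an exit from every state to a second corridor, of length $2n$, whose end displays the context. This LMDP is $O(n)$-distinguishable, but an episode that enters the lock ends before it can see the display.

### 4.1 Sample-efficient learning with separation under an optimal policy

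The final steps can be handled when the competing policy has identified the context before they begin.

**Theorem 4.4.** There are $H_1\le\mathrm{poly}(L,B,\log(SAH/\varepsilon))$ and $\eta\ge1/\mathrm{poly}(S,A,L,H,1/\varepsilon)$ such that the following holds for every $B$-distinguishable LMDP with $H\ge H_1$. With $\mathrm{poly}(S,A,L,B,H,1/\varepsilon)$ episodes and probability at least $1-\varepsilon$, an algorithm outputs $\hat\pi$ such that $V(\hat\pi)\ge V(\pi)-\varepsilon$ for every $\pi$ with $\mathrm{err}_{H-H_1}(\pi)\le\eta$.

Separation under $\pi$ implies $\mathrm{err}_h(\pi)\le Le^{-\varpi(h)}$ by Lemma A.1(e). With Proposition 2.3(a), this gives the following.

**Corollary 4.5.** Suppose only that the LMDP is $\varpi$-separated under some optimal policy, where $\varpi$ is known. For an absolute constant $C$, if
$$H\ \ge\ \varpi^{-1}\big(C\log(SALH/\varepsilon)\big)+\big(L\,\varpi^{-1}(1)\log(SAH/\varepsilon)\big)^C,$$
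then $\mathrm{poly}(S,A,L,H,1/\varepsilon)$ episodes suffice to find an $\varepsilon$-optimal policy with probability at least $1-\varepsilon$.

At constant accuracy and separation rate, with $S,A\le\mathrm{poly}(L)$, Corollaries 3.2 and 4.5 place the threshold at $H=L^{\Theta(1)}$. We do not know whether $H\ge L^c$ suffices for every fixed $c>0$, with a sample exponent depending on $c$.

## Appendix A. Technical tools

**Lemma A.1 (Standard inequalities).**

(a) $\mathbb E_{X\sim P}\,\mathrm{TV}(P_{Y|X},Q_{Y|X})\le2\,\mathrm{TV}(P_{XY},Q_{XY})$.

(b) For processes with the same initial law, $\mathrm{TV}(P^\pi,Q^\pi)\le\sum_h\mathbb E_P^\pi\,\mathrm{TV}\big(P(\cdot|\tau_h,a_h),Q(\cdot|\tau_h,a_h)\big)$.

(c) $1-\mathrm{TV}\le\mathrm{BC}\le\sqrt{1-\mathrm{TV}^2}\le e^{-\mathrm{TV}^2/2}$.

(d) If each of $k$ consecutive parts of a trajectory has conditional $\mathrm{BC}$ at most $c$ after every history, then the whole trajectory has $\mathrm{BC}$ at most $c^k$.

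(e) Under $P_m$, maximum likelihood among $P_1,\dots,P_L$ errs with probability at most $\sum_{m'\ne m}\mathrm{BC}(P_m,P_{m'})$.

We also use three published results.

- *Capacity* (Gallager, 1968, Theorem 4.5.1). Let a finite channel have output laws $\mu_\psi$ and capacity $I$. If $\mu$ is the output law of a capacity-achieving input, then $\mathrm{KL}(\mu_\psi\|\mu)\le I$ for every input $\psi$.
- *Spanners* (Awerbuch and Kleinberg, 2008). A compact subset of $\mathbb R^d$ contains at most $d$ points such that each of its points is a linear combination of them with coefficients in $[-1,1]$.
- *Learning an MDP* (e.g., Dann and Brunskill, 2015). In an MDP, $\mathrm{poly}(S,A,H,1/\varepsilon,1/p)$ episodes give an $\varepsilon$-optimal policy with probability at least $1-p$.

**Lemma A.2 (Online estimation).** Let $Q\mapsto\pi[Q]$ be any map from processes to policies. In any LMDP $M$, $\mathrm{poly}(S,A,L,H,1/\eta,1/p)$ episodes suffice to find a process $Q$ with $\mathrm{TV}(P_M^{\pi[Q]},Q^{\pi[Q]})\le\eta$, with probability at least $1-p$.

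*Proof.* Let $T$ be the number of episodes and put $G=LS(H+1)T$. In each LMDP, round the initial law and each transition law $(p_i)$ to $\lceil Gp_i\rceil/\sum_j\lceil Gp_j\rceil$. This gives a finite class $\Theta_0$ with $\log|\Theta_0|\le2LS^2A\log(G+1)$. Each probability shrinks by a factor of at most $1+LS/G$. The likelihood of $T$ episodes therefore shrinks by a factor of at most $e$.

Put the uniform prior on $\Theta_0$. In episode $t$, let $Q_t$ be the posterior mixture and play $\pi_t=\pi[Q_t]$. By the chain rule,
$$\sum_{t\le T}\mathbb E\,\mathrm{KL}(P_M^{\pi_t}\|Q_t^{\pi_t})\le1+\log|\Theta_0|.$$
Output $Q_t$ for a uniform $t$, and apply the inequalities of Pinsker and Markov. $\square$

## Appendix B. Proofs for Section 2

*Proof of Proposition 2.3.* Part (a) follows from Lemma A.1(c), since $1-e^{-1}\ge1/2$.

For (b), choose $(s,a)$ and a set $U$ with $\mathbb T_m(U|s,a)-\mathbb T_{m'}(U|s,a)\ge\delta$. Put $k=\lceil5/\delta^2\rceil$. Repeatedly travel to $s$ by the fastest policy of context $m$, and play $a$. Consider the event that $k$ such trials finish within $8(D+1)k$ steps, and that the frequency of $U$ in them exceeds the midpoint of the two probabilities. By the inequalities of Markov and Hoeffding, it has probability at least $1-\frac18-\frac18$ under $m$, and at most $\frac18$ under $m'$. $\square$

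## Appendix C. Proofs for Section 3

**Construction.** Let $q$ be the least power of two with $q\ge(4n+1)H$, so that $2H\le q\le H^2$. Fix distinct points $x_{h,j}\in\mathbb F_q$ for $h\in\mathbb Z_H$ and $0\le j\le4n$. Let $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace.

- The context $m$ is a uniformly random polynomial over $\mathbb F_q$ of degree less than $2n$. Thus $L=q^{2n}$.
- The states are $(h,j,o,r)\in\mathbb Z_H\times[4n]\times\mathbb F_q\times\{0,1\}$, so $S\le2q^2$. The reward is $r/H$, and the initial state is $(0,1,0,0)$.
- An action is a lever $i\in[A/2]$ together with a bit $c$.
- The class is indexed by a key $(k_h)\in[A/2]^H$.

From a state with clock $h$, the next state is $(h+1,j,o,r)$ with $j$ uniform. If $i=k_h$, then
$$o=m(x_{h,j}),\qquad r=c+\mathrm{Tr}\,m(x_{h,0})\bmod2 .$$
Otherwise $(o,r)$ is uniform.

**Separation.** Distinct contexts agree at fewer than $2n$ points. An action with the key lever therefore gives next-state laws with $\mathrm{BC}\le1/2$. So the LMDP is $1$-distinguishable. By Lemma A.1(d), it is $\varpi$-separated with $\varpi(h)=h\log 2$ under every policy that always pulls the key lever.

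Some such policy is optimal, because it can simulate any policy $\pi$. When $\pi$ asks for a wrong lever, pull the key lever with a uniform bit $c$. Show $\pi$ the resulting state, with $o$ replaced by a fresh uniform element. This preserves the joint law of the view of $\pi$ and the rewards.

After $2n$ key levers the context is known, and every later action can force $r=1$. Hence $V_\star\ge(H-1-2n)/H\ge7/8$.

**Hardness.** Let the *null process* always draw $(j,o,r)$ uniformly. Any $2n$ evaluations of $m$ at distinct points are independent and uniform. So a trajectory with at most $n$ key levers has the same probability in the LMDP as in the null process.

Draw the key uniformly. Run the algorithm for $K$ episodes, and run its output for one more. Under the null process, the actions are independent of the key. An episode then has more than $n$ key levers with probability at most
$$\binom H{n+1}(2/A)^{n+1}\le(2H/A)^{n+1}=:u .$$
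Every policy has value at most $1/2$ in the null process, so $\mathbb E\,V(\hat\pi)\le\frac12+(K+1)u$. A successful algorithm has $\mathbb E\,V(\hat\pi)\ge\frac34\cdot\frac34$. Thus $K+1\ge1/(16u)$, which proves Theorem 3.1. $\square$

## Appendix D. Proofs for Section 4

For an LMDP $M$ with a fixed initial state and context weights $w$, define
$$\mathrm{imp}(M)=1-\max_mw_m,\qquad \mathrm{sep}(M,\pi)=\sum_m\mathrm{TV}(P_m^\pi,P_M^\pi).$$
The sum is unweighted, and it is linear under mixing of policies.

### D.1 Informative experiments cannot all be hidden

Given $\sigma\in(0,1]$, fix
$$n=25L,\quad \ell=\lceil400\log(2S)\rceil,\quad N=n\ell B,\quad \gamma=\frac1{50B},\quad \kappa=\frac{\gamma}{100L},\quad \alpha=\frac1{150n^2B},$$
$$\nu=\frac{\alpha}{2S},\quad E=3AS^2(N+1)^2,\quad \theta_0=\frac{\alpha^2\kappa}{48LN},\quad \xi_0(\sigma)=\theta_0\kappa\sigma\Big(\frac\nu E\Big)^8 .$$

**Proposition D.1.** Let $Q$ be an $N$-step process started at a state $s$. Let $\mathcal P$ be a finitely supported distribution over $B$-distinguishable LMDPs started at $s$, each with $\mathrm{imp}(M)\in(\sigma/2,\sigma]$. Then it is impossible that every $N$-step policy $\pi$ satisfies both
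$$\mathbb E_{M\sim\mathcal P}\,\mathrm{TV}(P_M^\pi,Q^\pi)\le\xi_0(\sigma)\quad\text{and}\quad\mathbb E_{M\sim\mathcal P}\,\mathrm{sep}(M,\pi)\le\theta_0. \tag{1}$$

*Proof.* Suppose that (1) holds for every $\pi$.

**Step 1: a reference MDP.** Let $\bar{\mathbb T}=\mathbb E_M\mathbb T_1$ be the average kernel of the first context, and write $\bar P$ for its laws. By (1) and the triangle inequality, $\mathbb E_M\max_m\mathrm{TV}(P_m^\pi,Q^\pi)\le2\theta_0$. Lemma A.1(b), convexity and Lemma A.1(a) give
$$\mathrm{TV}(Q^\pi,\bar P^\pi)\le\sum_{h<N}\mathbb E_M\,\mathbb E_Q^\pi\,\mathrm{TV}\big(Q(\cdot|\tau_h,a_h),\mathbb T_1(\cdot|s_h,a_h)\big)\le4N\theta_0 .$$
Consequently, for every $\pi$,
$$\mathbb E_M\max_m\mathrm{TV}(P_m^\pi,\bar P^\pi)\le6N\theta_0. \tag{2}$$

**Step 2: a policy that forgets deviations.** A *node* is a pair (time, state). The root is $y_0=(0,s)$. Divide the $N$ steps into $n$ *blocks*, each made of $\ell$ *slots* of $B$ steps.

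We define a policy, the *spine*, by backward induction within each block. Let $y$ be a node at the start of a slot. For a deterministic $B$-step policy $\psi$, let $\mu_{y,\psi}$ be the $\bar P$-law of the last node of the block when we play $\psi$ from $y$ and then follow the spine. At $y$, the spine draws $\psi$ from a capacity-achieving input of the channel $\psi\mapsto\mu_{y,\psi}$. Let $I_y$ be the capacity and $\mu_y$ the output law.

Let $y'$ be the node at the end of the slot, with $\mu_{y'}$ a point mass if the block ends there. Concavity of the entropy $\mathsf H$ gives
$$I_y=\mathsf H(\mu_y)-\mathbb E_\psi\mathsf H(\mu_{y,\psi})\le\mathsf H(\mu_y)-\mathbb E[\mathsf H(\mu_{y'})\mid y].$$
So when the spine is run in $\bar P$, the expected capacities in a block sum to at most $\log S$. Let $y$ be the start of a uniformly random slot. The capacity theorem and Pinsker's inequality give
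$$\mathbb E_y\max_\psi\mathrm{TV}(\mu_{y,\psi},\mu_y)\le\sqrt{\frac{\log S}{2\ell}}\le\frac1{25}. \tag{3}$$

**Step 3: a library of links.** A *link* $e$ from a node $x$ to a node $x'$ consists of a policy started at $x$ and an event. The event is determined by the steps between the two nodes, and it implies arrival at $x'$. Write $P_m(e)$ and $\bar P(e)$ for its probability from $x$. When $\bar P(e)>0$, put
$$\lambda_m(e)=P_m(e)/\bar P(e),\qquad d_M(e)=\max_m|\lambda_m(e)-1|,$$
where the maximum is over the contexts of $M$. Links with matching ends can be concatenated. By the Markov property, $P_m$, $\bar P$ and $\lambda_m$ are multiplicative under concatenation.

Call $e$ *admissible* if $\bar P(e)\ge\nu$ and $\mathbb E_Md_M(e)\le\alpha\kappa$. By Markov's inequality, each admissible link satisfies
$$\mathbb P_M\big(d_M(e)>\kappa\big)\le\alpha. \tag{4}$$

*Claim.* Run any policy $\pi$ in $\bar P$ and fix times $t\le t'$. Let $e$ be the random link that continues $\pi$ as after the observed history $\tau_t$, and whose event is arrival at the observed node at time $t'$. Then $e$ is admissible with probability at least $1-\alpha$. The same holds for the one-step link given by the observed transition $(s_t,a_t,s_{t+1})$.

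To prove the claim, note first that $\bar P(e)<\nu$ has probability at most $S\nu=\alpha/2$. Next apply Lemma A.1(a), conditioning on $\tau_t$, or on $(\tau_t,a_t)$ for the one-step link. It gives $\mathbb E|\lambda_m(e)-1|\le4\,\mathrm{TV}(P_m^\pi,\bar P^\pi)$ for each context $m$. By (2), the mean of $\mathbb E_Md_M(e)$ is at most $24LN\theta_0=\alpha^2\kappa/2$. Markov's inequality proves the claim.

The *library* consists of the following links:

- one admissible link $e_{x,x'}$ for each pair of nodes that has one, where $e_{x,x}$ is the empty link;
- every admissible single transition;
- every admissible link $k_{x,z}$ that follows the spine from a slot boundary $x$ to the end of the block, with the event of arriving at $z$.

It has at most $E$ members. It depends on $\mathcal P$, but not on a draw from $\mathcal P$.

**Step 4: at most $L$ blocks contain an informative detour.** Call a context of $M$ *heavy* if $w_m\ge\sigma/(2L)$. Call a pair of nodes $(y,z)$ *$M$-bad* if $|\lambda_m(f)-1|>\gamma$ for some heavy $m$ and some concatenation $f$ of at most three library links from $y$ to $z$.

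Run the spine in $\bar P$. In each block $b$, let $y_b$ be the start of an independent uniform slot, and let $z_b$ be the last node. Independently, draw $M$ and $M'$ from $\mathcal P$. For each $M$-bad pair $(y_b,z_b)$, choose a witness $f_b$ as a function of $(M,y_b,z_b)$. Consider three events.

1. The *connecting links* $e_{y_0,y_b}$, $e_b:=e_{y_b,z_b}$, and $e_{z_b,y_c}$ for $b<c$, all exist. There are at most $n^2$ of them. By the claim, this fails with probability at most $n^2\alpha$.
2. Each existing connecting link has $d_M\le\kappa$ and $d_{M'}\le\kappa$, and each library link in a witness has $d_{M'}\le\kappa$. The connecting links are independent of $(M,M')$, and the witnesses are independent of $M'$. By (4), this fails with probability at most $(2n^2+3n)\alpha$.
3. Each concatenation $e$ of at most eight library links from the root satisfies $|P_M(e)-P_{M'}(e)|\le\kappa^2\sigma\nu^8$. There are at most $E^8$ of these, since the library contains the empty links. Each is an event under a fixed policy, so (1) bounds its mean discrepancy by $2\xi_0(\sigma)$. This fails with probability at most $2\theta_0/\kappa\le2\alpha$.

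All three hold except with probability $6n^2\alpha\le1/25$. Assume that they do.

Let $m_0'$ be a context of largest weight in $M'$. For each bad block $b$, and each context $m$ of either model, define
$$v_b(m)=\lambda_m(f_b)-\beta_b\,\lambda_m(e_b),\qquad \beta_b=\lambda_{m_0'}(f_b)/\lambda_{m_0'}(e_b).$$
By event 2 and $\kappa\le10^{-3}$, we have $|\beta_b\lambda_m(e_b)-1|\le5.1\kappa$ in both models, and $|\lambda_m(f_b)-1|\le3.1\kappa$ in $M'$. So in $M'$ we have $|v_b|\le9\kappa$ and $v_b(m_0')=0$. In $M$, some heavy context has $|v_b(m)|\ge\gamma/2$. With the inner product $\langle u,v\rangle=\sum_mw_mu(m)v(m)$ of $M$, this gives
$$\|v_b\|^2\ge\sigma\gamma^2/(8L). \tag{5}$$

For bad blocks $b<c$, put
$$\Gamma_{bc}(M)=\sum_mw_m\,\lambda_m(e_{y_0,y_b})\,v_b(m)\,\lambda_m(e_{z_b,y_c})\,v_c(m),$$
and define $\Gamma_{bc}(M')$ in the same way. The contexts of $M'$ other than $m_0'$ have total weight at most $\sigma$. Hence $|\Gamma_{bc}(M')|\le82\kappa^2\sigma$.

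Expanding $v_b$ and $v_c$ writes $\Gamma_{bc}(M)$ as a combination of four ratios $P_M(e)/\bar P(e)$. Each $e$ is a concatenation of at most eight library links from the root, so $\bar P(e)\ge\nu^8$. The coefficients are the same for $M'$, and their absolute values sum to $(1+\beta_b)(1+\beta_c)\le5$. Event 3 therefore gives $|\Gamma_{bc}(M)|\le100\kappa^2\sigma$.

By event 2 and Cauchy–Schwarz, $|\Gamma_{bc}(M)-\langle v_b,v_c\rangle|\le3\kappa\|v_b\|\|v_c\|$. Together with (5), this yields
$$\frac{|\langle v_b,v_c\rangle|}{\|v_b\|\|v_c\|}\le3\kappa+\frac{800L\kappa^2}{\gamma^2}<\frac1L .$$
If $L+1$ blocks were bad, the normalized Gram matrix of their vectors would be strictly diagonally dominant, and so nonsingular. This is impossible in dimension at most $L$. Thus at most $L$ blocks are bad when the three events hold. For a uniform block $b$, we conclude that
$$\mathbb P\big((y_b,z_b)\text{ is }M\text{-bad}\big)\le\frac Ln+\frac1{25}=\frac2{25}. \tag{6}$$

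**Step 5: the contradiction.** Since $\mathrm{imp}(M)>\sigma/2$, each $M$ has two heavy contexts. Fix $M$ and a node $y$ at the start of a slot. Distinguishability, linearity and the triangle inequality give a heavy context $m$ and a deterministic $B$-step policy $\psi$, both depending on $(M,y)$, with
$$\mathrm{TV}\big(P_m^\psi(\cdot|y),\bar P^\psi(\cdot|y)\big)\ge1/4. \tag{7}$$

Draw $M$, and run the following experiment in $\bar P$. Follow the spine to the start $y$ of a uniform slot. Play $\psi$, visiting the nodes $y=x_0,x_1,\dots,x_B$. Then follow the spine to the last node $z$ of the block.

By (3) and (6), the pair $(y,z)$ is $M$-bad with probability at most $3/25$. For fixed $M$ and a fixed slot, the experiment is a policy, so the claim applies to it. Except with probability $3B\alpha\le1/25$, the library therefore contains:

- the links $e_{y,x_j}$ and $e_{x_j,z}$ for $1\le j<B$;
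- the $B$ observed transitions;
- the link $k_{x_B,z}$.

Suppose that these links are present and that $(y,z)$ is not bad. Let $t_j$ be the value of $\lambda_m$ on the $j$th transition. Put $g_j=\lambda_m(e_{y,x_j})$ for $0\le j<B$, so that $g_0=1$. Put $r_j=\lambda_m(e_{x_j,z})$ for $1\le j<B$, and $r_B=\lambda_m(k_{x_B,z})$. Each product $g_{j-1}t_jr_j$ and each product $g_jr_j$ lies in $[1-\gamma,1+\gamma]$. Therefore
$$t_1\cdots t_B\,r_B=\frac{\prod_{j=1}^Bg_{j-1}t_jr_j}{\prod_{j=1}^{B-1}g_jr_j}\ge(1-\gamma)^{2B}\ge1-\frac1{25}.$$

Given $(M,y)$, the left side is the likelihood ratio of $P_m$ to $\bar P$ for the path under $\psi$ together with the node $z$. Now use $\mathrm{TV}(p,q)=\mathbb E_q(1-p/q)_+$ and marginalize out $z$. The average of the left side of (7) is then at most $\frac4{25}+\frac1{25}<\frac14$, a contradiction. $\square$

### D.2 Proof of Theorem 4.1

Fix $\zeta\in(0,1/2]$. Put $J=1+\lfloor\log_2(1/\zeta)\rfloor$, $\theta=\theta_0/J$ and $\xi=\xi_0(\zeta)/J\le\zeta$.

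**Lemma D.2.** For every $N$-step process $Q$ started at a state $s$, there is a policy $\pi$ such that
$$\frac{\mathrm{TV}(P_M^\pi,Q^\pi)}{\xi}+\frac{\mathrm{sep}(M,\pi)}{\theta}\ge1 \tag{8}$$
for every $B$-distinguishable $M$ started at $s$ with $\mathrm{imp}(M)\ge\zeta$.

*Proof.* Take any finitely supported distribution over these models. With probability at least $1/J$, the impurity lies in one fixed interval $(\sigma/2,\sigma]$ with $\sigma=2^{-i}\ge\zeta$. If the left side of (8) had mean below $1$ for every policy, conditioning on this interval would give (1). This contradicts Proposition D.1.

The left side of (8) is linear in $\pi$, and there are finitely many deterministic policies. View each model as a vector of payoffs indexed by these policies. We have shown that the convex hull of these vectors misses the open set where all coordinates are below $1$. A separating hyperplane gives the required mixture of policies. $\square$

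Put
$$\omega=\frac{\xi}{4L},\qquad \Lambda=1+2\log\frac{L}{\zeta\sqrt\omega},\qquad K=\Big\lceil\frac{64L^3\Lambda}{\theta^2}\Big\rceil.$$
For a $KN$-step process $Q$, define a policy $\pi[Q]$ in $K$ stages of $N$ steps. In stage $k$, play the policy $\pi_k$ that Lemma D.2 gives for $Q$ conditioned on the current history.

**Lemma D.3.** For every $Q$ and every $B$-distinguishable $M$,
$$\mathrm{err}_{KN}(\pi[Q])\le3\zeta+\frac4\xi\,\mathrm{TV}\big(P_M^{\pi[Q]},Q^{\pi[Q]}\big).$$

*Proof.* Write $\Delta$ for the total variation distance on the right. Let $w^k$ be the posterior at the start of stage $k$. Let $M_k$ be the LMDP started at the current state with weights $w^k$.

Call $m$ *alive* if $w^k_m\ge\omega$. Let $M_k^\circ$ be $M_k$ conditioned on the context being alive. This removes weight at most $\xi/4$. Define
$$D_k=\mathrm{TV}\big(P_{M_k}^{\pi_k},Q^{\pi_k}(\cdot\mid\text{history})\big),\qquad Y_k=\mathrm{sep}(M_k^\circ,\pi_k).$$
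If $\mathrm{imp}(M_k)>2\zeta$, then $\mathrm{imp}(M_k^\circ)\ge\zeta$, and (8) gives
$$D_k/\xi+Y_k/\theta\ge3/4. \tag{9}$$

Let $t_{k,m}=\mathrm{TV}(P_m^{\pi_k},P_{m^\star}^{\pi_k})$, with both laws started at the current state. Then $Y_k\le2L\max_{m\text{ alive}}t_{k,m}$. By Bayes' rule and Lemma A.1(c),
$$Z_k=\sum_m\sqrt{w_m^k/w_{m^\star}^k}\;\exp\Big(\frac12\sum_{i<k}t_{i,m}^2\Big)$$
is a nonnegative supermartingale for the filtration generated by $m^\star$ and the history. Also $\mathbb EZ_1=\mathbb E\big(\sum_m\sqrt{w_m^1}\big)^2\le L$. So with probability at least $1-\zeta$, we have $Z_k\le L/\zeta$ for all $k$.

On this event, apply the bound at the last stage in which $m$ is alive. It shows that the sum of $t_{k,m}^2$ over the stages in which $m$ is alive is at most $\Lambda$. Hence $\sum_kY_k^2\le4L^3\Lambda$, and Cauchy–Schwarz gives $\frac1K\sum_kY_k\le\theta/4$.

If in addition $\mathrm{imp}(M_k)>2\zeta$ for every $k$, then (9) forces $\frac1K\sum_kD_k\ge\xi/2$. Lemma A.1(a) gives $\mathbb ED_k\le2\Delta$, so this has probability at most $4\Delta/\xi$.

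Thus the impurity falls to $2\zeta$ at some stage, except with probability $\zeta+4\Delta/\xi$. Impurity is a concave function of the posterior, so it is a supermartingale for the filtration of the history alone. Optional stopping completes the proof. $\square$

To prove Theorem 4.1, use these lemmas with $\zeta/4$ in place of $\zeta$, and set $H_{\rm id}=KN$. Apply Lemma A.2 to the map $Q\mapsto\pi[Q]$ with accuracy $\zeta\xi/16$, and output $\chi=\pi[Q]$. Lemma D.3 gives decoding error at most $\zeta$. Finally, $1/\xi\le\mathrm{poly}(S,A,L,B,1/\zeta)$, while $N$, $1/\theta$ and $\Lambda$ are at most $\mathrm{poly}(L,B,\log(SA/\zeta))$. $\square$

### D.3 Proof of Theorem 4.2

The parameters in this subsection and the next are local to each. Put $J=LS^2A$ and $\lambda=\varepsilon^2/(8LJ^2H^2)$. Let $K$ be the least positive integer with $K>HLS\log_2(1+(K+1)/\lambda)$, and put $\eta=\lambda/(12AK)$.

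Run at most $K$ rounds, giving each subroutine call failure probability $\varepsilon/(3K(H+1))$. The number of episodes and the value of $H_0$ are as claimed. Assume that all calls succeed, so that $M\in\mathcal C_k$ in every round. Any output is then accurate, and it remains to show that the algorithm stops.

Suppose that round $k$ does not stop. Then some $M'\in\mathcal C_k$ has a law of $\tau_W$ under $\pi^k$ that is more than $\varepsilon/2$ from that of $M$.

**Comparing the hidden states.** For a history $\tau$, let $u(\tau)$ be the vector with entries defined by $\pi(\tau)u(\tau)_m=\mathbb P_M^\pi(\tau,m^\star=m)$ for all $\pi$. Define $u'(\tau)$ for $M'$ in the same way.

Let $G_{h,s}(j,m)$ be the probability that the step-$h$ decoder of $M'$ outputs $j$ when $\chi_h$ is run from $s$ in context $m$ of $M$. This matrix is column-stochastic. Define
$$\Delta(\tau_h)=G_{h,s_h}u(\tau_h)-u'(\tau_h),\qquad \epsilon_h(\pi)=\sum_{\tau_h}\pi(\tau_h)\|\Delta(\tau_h)\|_1 .$$
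Summing the coordinates of $\Delta$ shows that $\epsilon_W(\pi^k)>\varepsilon$.

Let $\varrho$ be either roll-in to step $h$. Then $\varrho(\tau_h)G_{h,s_h}u(\tau_h)$ is the joint law in $M$ of $\tau_h$ and the output of the decoder. It is within $2\eta$ of the same law in $M'$. That law is within $\eta$ of the joint law in $M'$ of $\tau_h$ and the context. Hence
$$\epsilon_h(\varrho)\le6\eta. \tag{10}$$

**Propagating the error.** Let $D_{s,a,s'}=\mathrm{diag}_m\big(\mathbb T_m(s'|s,a)\big)$, and define $D'_{s,a,s'}$ for $M'$. Put
$$E_{h,s,a,s'}=G_{h+1,s'}D_{s,a,s'}-D'_{s,a,s'}G_{h,s}.$$
For a history $\tau_h$ that ends in $s$,
$$\Delta(\tau_h,a,s')=E_{h,s,a,s'}\,u(\tau_h)+D'_{s,a,s'}\,\Delta(\tau_h). \tag{11}$$

Let $b_h\in\mathbb R^{LS}$ be the posterior of $(m^\star,s_h)$ given $\tau_h$ in $M$. Put $F_h(b)=\sum_{s,a,s'}\|E_{h,s,a,s'}\,b(\cdot,s)\|_1$. We have $\sum_{s'}\|D'_{s,a,s'}v\|_1=\|v\|_1$ for every $v$. Summing (11) under $\pi^k$ therefore gives
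$$\epsilon_W(\pi^k)\le6\eta+\sum_{h<W}\mathbb E^{\pi^k}F_h(b_h). \tag{12}$$
Solving (11) for its first term on the right, and using (10) at steps $h$ and $h+1$, gives $\mathbb E^\mu F_h(b_h)\le12A\eta$.

**The potential.** Let $\Sigma_h=\lambda I+\sum_{i<k}\mathbb E^{\pi^i}[b_hb_h^\top]$. The function $F_h$ is a sum of at most $J$ terms $|v^\top b|$. Each $v$ has at most $L$ nonzero entries, all in $[-1,1]$. Since $|v^\top b_h|\le1$,
$$\|v\|_{\Sigma_h}^2\le\lambda L+k\,\mathbb E^\mu|v^\top b_h|\le\lambda L+12AK\eta\le2\lambda L .$$
Cauchy–Schwarz gives $F_h(b)\le\frac{\varepsilon}{2H}\|b\|_{\Sigma_h^{-1}}$.

As $6\eta\le\varepsilon/2$, inequality (12) shows that $\mathbb E^{\pi^k}\|b_h\|^2_{\Sigma_h^{-1}}>1$ for some $h<W$. Adding $\pi^k$ then at least doubles $\det\Sigma_h$. After $K$ such rounds we would have $2^K\le(1+(K+1)/\lambda)^{HLS}$, contrary to the choice of $K$. $\square$

### D.4 Proof of Theorem 4.4

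We obtain suboptimality and failure probability $O(\varepsilon)$, and rescaling $\varepsilon$ gives the theorem.

Put $\nu=\varepsilon/(LS)$. Let $N_0$ episodes suffice to learn an $\varepsilon$-optimal policy in an MDP of horizon at most $H$, with failure probability $\nu$. Put
$$\delta=\frac{\nu}{5N_0},\qquad \mathcal G=\delta\mathbb Z\cap[0,L],\qquad d=1+SL^2|\mathcal G|,\qquad \eta=\frac{\nu\delta}{40Ld}.$$
Apply Theorem 4.2 with accuracy $\eta$ to get $\hat M$, and assume that it succeeds. Let $H_1=H_0+B\lceil8L^2\log(L/\eta)\rceil$ and $W=H-H_1$. Let $\pi_\star$ be a best policy among those with $\mathrm{err}_W\le\eta$. If there is no such policy, there is nothing to prove.

**Step 1: matching the posteriors.** For the analysis only, consider a test made of $\lceil8L^2\log(L/\eta)\rceil$ slots of $B$ steps. In each slot, it picks uniformly one of the at most $L^2$ pairs of contexts within $M$ or within $\hat M$. It then runs a distinguishing policy for that pair from the current state.

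By linearity and Lemma A.1(c), each pair has $\mathrm{BC}\le1-1/(8L^2)$ in each slot. By Lemma A.1(d,e), each model has a decoder for this test that errs with probability at most $\eta$, from every state and in each of its own contexts.

Let $G_s(j|m)$ be the probability that the decoder of $\hat M$ outputs $j$ when the test is run from $s$ in context $m$ of $M$. Define $\hat G_s(m|j)$ with the roles reversed. Let $b$ and $\hat b$ be the posteriors of the context given $\tau_W$ in the two models, defined arbitrarily on null histories.

Run any policy $\pi$ for $W$ steps and then run the test. Consider the joint law of $\tau_W$ and the outputs of the two decoders.

- In $M$, it is within $\eta$ of $P_M^\pi(\tau_W)\,b_m\,G_{s_W}(j|m)$.
- In $\hat M$, it is within $2\eta$ of $P_M^\pi(\tau_W)\,\hat b_j\,\hat G_{s_W}(m|j)$.
- The two versions are within $\eta$ of each other, because the test ends at step $H-H_0$.

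Hence, with expectations taken in $M$, every $\pi$ satisfies
$$\mathbb E^\pi\sum_{m,j}\big|b_m\,G_{s_W}(j|m)-\hat b_j\,\hat G_{s_W}(m|j)\big|\le8\eta. \tag{13}$$

**Step 2: a short list of continuations.** For each state $s$, context $j$ of $\hat M$ and $c\in\mathcal G$, consider the observable event
$$\mathcal F_{s,j,c}=\{s_W=s,\ c\,\hat b_j\ge1-3\delta\}.$$
Run a policy that maximizes its probability in $\hat M$, for at most $\lceil2N_0/\nu^2\rceil$ episodes. Whenever the event occurs, hand the remaining steps to the MDP learner. Add the learner's output to a list $\Psi_s$. If fewer than $N_0$ episodes were handed over, add an arbitrary policy. Thus $|\Psi_s|\le L|\mathcal G|$.

Call $(m,s)$ *relevant* if $\mathbb P^{\pi_\star}(m^\star=m,s_W=s)\ge\nu$. We show that for a relevant pair, $\Psi_s$ contains an $\varepsilon$-optimal continuation for context $m$, except with probability $3\nu$.

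Choose $j$ with $G_s(j|m)\ge1/L$. Put $c_0=\hat G_s(m|j)/G_s(j|m)\in[0,L]$, and choose $c\in\mathcal G$ within $\delta$ of $c_0$. By (13), for every $\pi$,
$$\mathbb E^\pi\big[\mathbf 1\{s_W=s\}\,|b_m-c_0\hat b_j|\big]\le8L\eta. \tag{14}$$
The event $\mathcal F=\mathcal F_{s,j,c}$ holds whenever $s_W=s$, $b_m\ge1-\delta$ and $|b_m-c_0\hat b_j|\le\delta$. Also,
$$\mathbb E^{\pi_\star}[1-b_{m^\star}]=\mathbb E^{\pi_\star}\big[1-\|b\|_2^2\big]\le2\eta.$$
Markov's inequality gives $\mathbb P^{\pi_\star}(\mathcal F)\ge\nu-10L\eta/\delta$. The policy that we run therefore reaches $\mathcal F$ with probability at least $\nu-10L\eta/\delta-2\eta\ge\nu/2$. Under that policy, (14) gives
$$\mathbb P(m^\star\ne m\mid\mathcal F)=\mathbb E[1-b_m\mid\mathcal F]\le4\delta+16L\eta/\nu\le5\delta .$$

So the budget runs out with probability at most $\nu$. One of the $N_0$ episodes comes from another context with probability at most $5\delta N_0=\nu$. The MDP learner, run on context $m$, fails with probability at most $\nu$. This proves the assertion. It holds for all relevant pairs at once, except with probability $3\varepsilon$.

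**Step 3: choosing a policy.** Let $\Pi'$ consist of the policies that act arbitrarily for $W$ steps and then choose a member of $\Psi_{s_W}$. One of them follows $\pi_\star$ and then picks the best listed continuation for the most likely context of $M$. Its value is at least
$$V(\pi_\star)-\eta-LS\nu-\varepsilon\ge V(\pi_\star)-3\varepsilon.$$

For $\pi\in\Pi'$, define a vector $\phi(\pi)\in\mathbb R^d$ that the learner can compute. One coordinate is the expected reward of the first $W$ steps in $\hat M$. The others, indexed by $(s,j,\psi)$, are
$$\mathbb E_{\hat M}^\pi\big[\hat b_j\,\mathbf 1\{s_W=s,\ \psi\text{ is chosen}\}\big].$$

Let $V_m^\psi(s)$ be the value of the continuation $\psi$ from $s$ in context $m$. The true continuation value after $\tau_W$ is $\sum_mb_mV_m^\psi(s_W)$. By (13), replacing $b_m$ by $\sum_j\hat b_j\hat G_{s_W}(m|j)$ changes $V(\pi)$ by at most $8\eta$. Replacing the law of $\tau_W$ by its law in $\hat M$ costs at most $\eta$ more. So there is a fixed vector $v$ with
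$$|V(\pi)-\langle\phi(\pi),v\rangle|\le9\eta\qquad\text{for all }\pi\in\Pi'.$$

Take a spanner of $\{\phi(\pi):\pi\in\Pi'\}$. Estimate the values of its at most $d$ policies to within $\eta$ by running them, with total failure probability $\varepsilon$. The spanner coefficients then predict the value of every policy in $\Pi'$ to within $9\eta+10d\eta\le\varepsilon/2$. The policy with the largest predicted value has value at least $V(\pi_\star)-4\varepsilon$. Every step uses polynomially many episodes. $\square$
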